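# Matching interdiction with perturbed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge and vertex interdiction problems for matchings are NP-hard on isolated edges, yet admit pseudo-polynomial algorithms on graphs with bounded treewidth. We ask whether hardness caused by large numbers survives a small random perturbation. The known theory for linear 0/1 problems does not apply, because the objective has min–max form. We show that, on any class of graphs, an algorithm that is pseudo-polynomial in the weights can be turned into an exact algorithm with polynomial expected running time, provided the weights are independent random variables in [0,1] with polynomially bounded densities. The converse holds if zero-error randomization is allowed. The transformation rests on an isolation theorem for removal sets, and works for interdicting any independence system over which one can optimize in polynomial time. For fixed treewidth $k$, no rounding is needed: dynamic programming over undominated states runs in expected polynomial time, with exponent $O(k^2)$. In contrast, perturbing the costs instead of the weights does not lead to expected polynomial time even for treewidth four, unless NP = ZPP.

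*Keywords:* Maximum matching; Interdiction; Smoothed analysis; Isolation lemma; Bounded treewidth

## 1. Introduction

We study the two matching interdiction problems of Zenklusen [19] on randomly perturbed inputs. Let $G=(V,E)$ be a graph with $m$ edges and edge weights $w$, let $B$ be a budget, and let $\nu(G)$ be the maximum weight of a matching in $G$. In the *edge interdiction problem* the edges have costs $c$, and we look for a set attaining

$$\min\{\nu(G-R)\mid R\subseteq E,\ c(R)\le B\}.$$

In the *vertex interdiction problem* the costs are on the vertices, and vertices are removed. We call the party that removes elements the *leader*, and the party that then chooses a matching the *follower*.

We use the standard model of smoothed analysis [3,15]. The weights are *$\phi$-smooth* if they are independent random variables in $[0,1]$ whose densities are bounded by $\phi\ge1$. The graph, the costs, the budget and the densities are chosen by an adversary. For example, the adversary may confine each weight to an interval of length $1/\phi$. We write $|I|$ for the encoding length of the non-random data. *Expected polynomial time* means expected time polynomial in $|I|$ and $\phi$.

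The motivation comes from two results in [19]. Both problems contain the knapsack problem, and both have pseudo-polynomial algorithms on graphs with bounded treewidth. Moreover, scaling and rounding turns pseudo-polynomial algorithms for edge interdiction into approximation schemes. Since the weights of an assignment problem are rarely known to many digits, it is natural to ask for more. *Does a pseudo-polynomial algorithm allow us to find an exactly optimal removal set efficiently once the weights are slightly noisy?* We are not aware of published work on this question. Later work on matching interdiction includes a constant-factor approximation [8], as well as an approximation scheme and strong NP-completeness on planar graphs [13].

For linear objectives the answer is known. Beier and Vöcking [3] showed that a linear 0/1 problem has polynomial smoothed complexity exactly when it has a randomized pseudo-polynomial algorithm. Röglin and Teng [14] strengthened this to expected running time. Both proofs build on variants of the isolation lemma of Mulmuley, Vazirani and Vazirani [11]. A related line of work bounds the expected number of Pareto-optimal solutions [1,2,6,10,14]. There, each perturbed objective is a linear form in its own independent random coefficients.

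These results do not cover interdiction, where the optimal value is neither convex nor concave in a single weight. Loff and Skomra [9] discuss a similar obstacle to isolation in two-player games. There is also reason to doubt that min–max problems behave like linear ones in general. The problem $\min_S\max\{w(S),w(E\setminus S)\}$ is pseudo-polynomially solvable. However, all $2^m$ pairs $(w(S),w(E\setminus S))$ are Pareto-optimal, and random instances are believed to be hard [17].

Our main result is that interdiction does behave like the linear case. An algorithm that runs in time $W^s\operatorname{poly}(|I|)$ on integer weights up to $W$ yields an exact algorithm with expected time $\phi^s\operatorname{poly}(|I|,\log\phi)$ on $\phi$-smooth weights. A converse holds for zero-error randomized algorithms. The result applies to both problems on every class of graphs, and more generally to independence systems with a polynomial-time follower problem. The reason is specific to interdiction. If the follower can do better against one removal set than against another, then the follower uses an element of the second set. The value of the second set does not depend on the weight of that element.

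The same observation shows that, for fixed treewidth, the dynamic program of [19] has polynomially many undominated states in expectation. The exponent is quadratic in the treewidth, whereas the exponent in the bound of [19] is exponential in it. Finally, we show that it matters which numbers are perturbed. For the knapsack problem either kind will do [3], but for matching interdiction with bounded treewidth, perturbing the costs does not suffice unless NP = ZPP.

Section 2 contains the hardness results, and Section 3 the isolation theorem. Section 4 gives the transformation of pseudo-polynomial algorithms. Section 5 treats graphs with bounded treewidth.

## 2. Complexity

We first show that large weights alone make both problems hard for bounded treewidth. The construction for edges is in the spirit of the hardness result of Bérczi, Göke, Mendoza-Cadena and Mnich [4] for destroying negative cycles in digraphs of bounded pathwidth.

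**Theorem 1.** *With weights encoded in binary, the vertex interdiction problem is NP-hard on graphs of treewidth at most three with unit costs. The edge interdiction problem is NP-hard on simple bipartite graphs of treewidth at most four, with $B\le m$ and costs in $\{1,B+1\}$.*

**Proof.** We reduce from the partition problem. Let $p_1,\dots,p_n$ be positive integers with sum $P$, where $n\ge3$. Put $L=P+1$ and $B=n$. Indices are taken modulo $n$.

For vertex interdiction, take vertices $z_i,u_i,v_i$ of unit cost. The edges $z_{i-1}u_i$ and $v_iz_i$ have weight $L+p_i$, the edges $u_iz_i$ and $z_{i-1}v_i$ have weight $L$, and $u_iv_i$ has weight $(n+1)L$. Deleting $z_0$ leaves a graph of treewidth two.

To reach a value of at most $nL+P/2$, the leader must remove exactly one of $u_i,v_i$ for every $i$. A cycle of length $2n$ remains. Its two perfect matchings weigh $nL+p(S)$ and $nL+P-p(S)$, where $S$ is the set of indices $i$ for which $u_i$ remains. All other matchings weigh at most $(n-1)L+P<nL$. Hence the value $nL+P/2$ can be reached exactly if the numbers can be split evenly.

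For edge interdiction, take vertices $x_i,y_i$ and edges $x_iy_i$ of weight $L$. Join $y_{i-1}$ to $x_i$ by two parallel edges, a heavy one of weight $L+p_i$ and a light one of weight $L-p_i$. Join $y_i$ to $x_{i-1}$ in the same way. Heavy edges cost $1$ and all others cost $n+1$. Deleting $x_0$ and $y_0$ leaves a ladder, so the treewidth is at most four.

If both heavy edges with index $i$ remain, there is a matching of weight $nL+2p_i$. To reach the value $nL$, the leader must therefore remove exactly one heavy edge for every $i$. The best remaining copies of $y_{i-1}x_i$ and $y_ix_{i-1}$ then weigh $L+\sigma_ip_i$ and $L-\sigma_ip_i$, where the signs $\sigma_i$ are chosen by the leader.

A perfect matching corresponds to a permutation of the indices that is either a product of disjoint adjacent transpositions or one of the two rotations. Using the best copies, it weighs $nL$ or $nL\pm\sum_i\sigma_ip_i$. All other matchings weigh less than $nL$. Thus the remaining value is $nL+|\sum_i\sigma_ip_i|$.

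To make the graph simple, replace each light edge by a path of three edges, each with the same weight and cost as that edge. For every feasible removal set, this raises the value by the weight of the replaced edge. It preserves bipartiteness and the bound on the treewidth. □

**Corollary 2.** *Suppose that the weights are arbitrary integers in binary and the costs are $\phi$-smooth. Unless NP = ZPP, neither problem can be solved in expected polynomial time on graphs of treewidth at most four.*

**Proof.** In the above instances, add to each cost independent uniform noise from an interval $[0,\gamma]$, where $\gamma$ is a power of two with $1/(4n)<\gamma\le1/(2n)$. Raise the budget to $n+1/2$. The feasible removal sets do not change. After division by a power of two between $n+2$ and $2n+4$, the costs are $O(n^2)$-smooth, and their digits can be generated by coin flips. □

From now on the costs are arbitrary and the weights are $\phi$-smooth.

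## 3. Isolating an optimal removal set

### 3.1. Setting

An *interdiction instance* consists of a ground set $E$ of size $m\ge1$ and two families of subsets of $E$. The follower's family $\mathcal M$ is closed under taking subsets and contains all singletons. The leader's family $\mathcal R$ is nonempty and otherwise arbitrary. For $R,D\subseteq E$, define

$$\nu(R,w)=\max\{w(M)\mid M\in\mathcal M,\ M\cap R=\emptyset\},$$

$$\mathcal R_D=\{R\in\mathcal R\mid D\subseteq R\},\qquad \mathrm{OPT}_D(w)=\min_{R\in\mathcal R_D}\nu(R,w).$$

An empty minimum is $\infty$, and $\mathrm{OPT}=\mathrm{OPT}_\emptyset$. The task is to find a set in $\mathcal R$ attaining $\mathrm{OPT}(w)$. A set $M$ attaining $\nu(R,w)$ is a *best response* to $R$. We write $D+e$ for $D\cup\{e\}$, and $\chi^X$ for the characteristic vector of $X$.

In both matching problems, $\mathcal M$ consists of the matchings. For vertex interdiction, the members of $\mathcal R$ are the sets of edges incident to an affordable vertex set.

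The function $\mathrm{OPT}_D$ does not depend on the weights in $D$. Furthermore,

$$w\le w'\le w+\delta\chi^E\quad\Longrightarrow\quad \mathrm{OPT}_D(w)\le \mathrm{OPT}_D(w')\le \mathrm{OPT}_D(w)+m\delta.\tag{1}$$

A *min–max expression* is a function built by minima and maxima from finitely many *terms* $w(N)+\beta$, where $N\subseteq E$ and $\beta$ is a constant. An element $e$ is *active* in such an expression $g$ at $w$ if some term with $e\in N$ has the value $g(w)$. If $\mathcal R_D\ne\emptyset$, then $\mathrm{OPT}_D$ is a min–max expression whose terms avoid $D$.

The next lemma is our only tool from probability theory. Exposing weights in a triangular order is an idea we take from the linear case [14].

**Lemma 3.** *Let $f_1,\dots,f_K$ be distinct elements, and fix the weights of all other elements. For each $j$, let $J_j$ be an interval of length $\varepsilon$, and let $g_j$ be a min–max expression whose terms avoid $f_1,\dots,f_{j-1}$. With probability at most $(\phi\varepsilon)^K$, it holds for all $j$ that $g_j(w)\in J_j$ and $f_j$ is active in $g_j$.*

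**Proof.** Fix all weights except $x=w(f_j)$. As a function of $x$, the expression $g_j$ is continuous, piecewise linear and nondecreasing. Discard the finitely many $x$ at which two terms that are different as functions of $x$ take the same value. At every other point, $f_j$ can be active only if $g_j'(x)=1$. The points $x$ at which the $j$th condition holds thus have measure at most

$$\int_{g_j^{-1}(J_j)}g_j'(x)\,dx\le\varepsilon.$$

So the $j$th condition has conditional probability at most $\phi\varepsilon$. It does not depend on the weights of $f_1,\dots,f_{j-1}$. Integrating over $w(f_1),\dots,w(f_K)$, in this order, gives the bound. □

### 3.2. Free sets

Even with generic weights, many removal sets may be optimal. We therefore single out a different object: a largest set of elements whose weights can be raised without changing the optimum.

Fix $\eta>0$, and fix a linear order of the subsets of $E$ in which larger sets come first. If $\mathcal R_D\neq\emptyset$, call a set $Y$ *$D$-free* if

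$$\mathrm{OPT}_D(w+\eta\chi^Y)=\mathrm{OPT}_D(w).$$

The empty set is $D$-free. Let $X_D(w)$ be the first $D$-free set. It does not depend on the weights in $D$. Put

$$z=\mathrm{OPT}(w),\qquad X=X_\emptyset(w),\qquad w^+=w+\eta\chi^X,$$

and let $R^*$ be the first set in $\mathcal R$ with $\nu(R^*,w^+)=z$.

**Lemma 4.**

*(a) The set $R^*$ is optimal for $w$, and $R^*\subseteq X$.*

*(b) For every $e\notin X$, we have $\mathrm{OPT}_{\{e\}}(w^+)>z$.*

*(c) For every $D\subseteq R^*$, we have $\mathrm{OPT}_D(w)=z$ and $X_D(w)=X$.*

**Proof.** Optimality follows from $z\le\nu(R^*,w)\le\nu(R^*,w^+)=z$.

If some $R\in\mathcal R$ satisfies $\nu(R,w^+)\le z$, then $X\cup R$ is $\emptyset$-free. Since $X$ is a largest such set, $R\subseteq X$. This completes (a) and proves (b).

For (c), the set $R^*\in\mathcal R_D$ shows that $\mathrm{OPT}_D(w)=z$ and that $X$ is $D$-free. Every $D$-free set $Y$ is also $\emptyset$-free, because

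$$z\le\mathrm{OPT}(w+\eta\chi^Y)\le\mathrm{OPT}_D(w+\eta\chi^Y)=z.$$

Hence $X$ is the first $D$-free set. □

We can now prove the isolation theorem. It says that, after a few elements of $R^*$ have been prescribed, all nearly optimal removal sets lie inside $X$.

**Theorem 5.** *Let $K\ge1$ be an integer. With probability at least $1-(2m^3\phi\eta)^K$, there is a set $D\subseteq R^*$ with $|D|<K$ such that*

$$\mathrm{OPT}_{D+e}(w)>z+\eta\qquad\text{for all }e\notin X.\tag{2}$$

**Proof.** Suppose that there is no such set. Starting from $D_0=\emptyset$, we construct sets $D_j=\{f_1,\dots,f_j\}\subseteq R^*$ for $j=1,\dots,K$.

Since $D_{j-1}$ violates (2), some $e_j\notin X$ has $\mathrm{OPT}_{D_{j-1}+e_j}(w)\le z+\eta$. By Lemma 4(b) and (1),

$$g_j:=\mathrm{OPT}_{D_{j-1}+e_j}(w+\eta\chi^X)\in\bigl(z,\ z+(m+1)\eta\bigr].\tag{3}$$

Write $g_j=w^+(N)$, where $N$ is a best response, for the weights $w^+$, to a removal set attaining $g_j$. Then $N$ avoids $D_{j-1}$. As $w^+(N)>z=\nu(R^*,w^+)$, the set $N$ meets $R^*$. Choose $f_j\in N\cap R^*$. This element is new, and it is active in $g_j$.

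Now fix one of the at most $m^{2K}$ sequences $(e_j,f_j)_{j\le K}$ that can arise, and fix the weights outside $D_K$. By Lemma 4(c), whenever this sequence arises we have

$$z=\mathrm{OPT}_{D_K}(w),\qquad X=X_{D_K}(w).$$

The right-hand sides are determined by the fixed weights. Substituting them into (3) makes the interval fixed. It also makes $g_j$ a fixed min–max expression whose terms avoid $D_{j-1}$.

By Lemma 3, the sequence arises with probability at most $(\phi(m+1)\eta)^K\le(2m\phi\eta)^K$. A union bound finishes the proof. □

The case $K=1$ shows that an optimal attack is typically insensitive to small errors in the weights.

**Corollary 6.** *With probability at least $1-4m^4\phi\delta$, one removal set is optimal simultaneously for all $w'\ge0$ with $\|w'-w\|_\infty\le\delta$.*

**Proof.** Take $\eta=2m\delta$ and $K=1$, and suppose that (2) holds for $D=\emptyset$.

Every $M\in\mathcal M$ that avoids $R^*$ and meets $X$ has $w(M)\le z-\eta$, and so $w'(M)\le z-m\delta$. In particular, a best response to $R^*$ for $w$ avoids $X$. Its $w'$-weight is at least $z-m\delta$. Together with $R^*\subseteq X$, this gives

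$$\nu(R^*,w')=\nu(X,w')\le z+m\delta.$$

A set $R\in\mathcal R$ contained in $X$ has $\nu(R,w')\ge\nu(X,w')$. Any other set in $\mathcal R$ has $\nu(R,w')>z+\eta-m\delta=z+m\delta$ by (2). Hence $R^*$ is optimal for $w'$. □

## 4. From pseudo-polynomial algorithms to exact algorithms

We consider a class of interdiction instances in which $m\le|I|$ and a best response to any $R\subseteq E$ can be found in polynomial time for rational weights. We call this a *class with a polynomial follower*. The weights are not part of the description of the class. Both matching problems, restricted to any class of graphs, are examples.

### 4.1. Access to the weights

As in [3], an algorithm reads the binary digits of the weights on demand. It knows neither the densities nor $\phi$. We use two *exact operations*: comparing the weights of two subsets of $E$, and finding a best response for $w$.

Let $\Delta$ be the smallest difference between the weights of two distinct subsets. A union bound over $\{0,\pm1\}^E$ gives $\Pr[\Delta\le x]\le3^m\phi x$. An exact operation is performed by reading more digits until its outcome is certain. To confirm a best response $M$ to $R$, compare it with the best responses to $R+e$ for $e\in M$. Each operation thus takes time polynomial in $|I|$ and $\log(1/\Delta)$.

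Suppose an algorithm performs $T$ exact operations, where $\mathbb E[T^2]\le2^{\operatorname{poly}(|I|)}\phi^{O(1)}$. Distinguish whether $\log(1/\Delta)$ exceeds a sufficiently large polynomial in $|I|$ and $\log\phi$, and apply the Cauchy–Schwarz inequality when it does. This bounds the expected total cost by $(1+\mathbb E[T])\operatorname{poly}(|I|,\log\phi)$. Both of our algorithms satisfy the condition on $T$, so we count an exact operation as one step.

### 4.2. The transformation

**Theorem 7.** *Consider a class with a polynomial follower, and a fixed integer $s\ge1$. Suppose that an algorithm $\mathcal A$ finds an optimal removal set for weights in $\{1,\dots,W\}$ in time $W^s\operatorname{poly}(|I|)$. Then an optimal removal set for $\phi$-smooth weights can be found in expected time $\phi^s\operatorname{poly}(|I|,\log\phi)$. The same holds if $\mathcal A$ is a zero-error randomized algorithm with the stated expected running time.*

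The algorithm works in phases of increasing precision, like the adaptive rounding of [3]. Put $K=s+1$. A phase has a parameter $\delta\le1/m$, which is a power of two. It uses

$$\eta=2m\delta,\qquad \hat w(e)=\delta\bigl(\lfloor w(e)/\delta\rfloor+1\bigr).$$

Thus $w\le\hat w\le w+\delta\chi^E$.

We call $\mathcal A$ on vectors $u=\hat w+\eta\chi^Y$. After division by $\delta$, their entries are positive integers of size at most $4/\delta$. One call also computes $\mathrm{OPT}_D(u)$ and a set attaining it. For this, give the elements of $D$ the scaled weight $4m/\delta+1$. The returned set contains $D$ exactly if $\mathcal R_D\ne\emptyset$, and it is then optimal in $\mathcal R_D$.

A phase first generates candidates and then tries to certify the best one.

**Generating candidates.** For every $D$ with $|D|<K$ and $\mathcal R_D\ne\emptyset$, compute

$$Y_D=\{e\in E\mid \mathrm{OPT}_{D+e}(\hat w)\le\mathrm{OPT}_D(\hat w)+m\delta\}.$$

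Take as a candidate any optimal removal set for the weights $\hat w+\eta\chi^{Y_D}$.

**Lemma 8.** *If the event of Theorem 5 holds, then some candidate is optimal for $w$.*

**Proof.** Let $D$ be the set given by Theorem 5. By Lemma 4 and (1), we have $z\le\mathrm{OPT}_D(\hat w)\le z+m\delta$.

Every $e\in R^*$ satisfies $\mathrm{OPT}_{D+e}(\hat w)\le\nu(R^*,\hat w)\le z+m\delta$, and hence lies in $Y_D$. Every $e\in Y_D$ satisfies $\mathrm{OPT}_{D+e}(w)\le z+2m\delta=z+\eta$, and hence lies in $X$ by (2). Thus

$$R^*\subseteq Y_D\subseteq X.$$

Let $R$ be the candidate for $D$. Then

$$\nu(R,\hat w+\eta\chi^{Y_D})\le\mathrm{OPT}(\hat w+\eta\chi^X)\le z+m\delta.$$

Consider any $M\in\mathcal M$ that avoids $R$. If $M$ meets $Y_D$, then $w(M)\le z+m\delta-\eta<z$. Otherwise $M$ avoids $R^*$, and $w(M)\le z$. Hence $\nu(R,w)\le z$. □

**Certifying a candidate.** For every $C$ with $|C|<K$ and $\mathcal R_C\ne\emptyset$, generate candidates for the instance $(E,\mathcal M,\mathcal R_C)$. Using exact operations, select the best candidate $R_C$ and a best response $M_C$ to it. Let $\bar R$ be the best of the sets $R_C$, let $\bar M$ be its best response, and put $\bar z=w(\bar M)$.

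Working from larger sets to smaller ones, declare a set $C$ with $|C|\le K$ *closed* if one of the following holds:

1. $\mathrm{OPT}_C(\hat w)>\hat w(\bar M)+m\delta$;
2. $|C|<K$, $\mathcal R_C\ne\emptyset$, and $C+e$ is closed for every $e\in M_C$.

If $\emptyset$ is closed, output $\bar R$. Otherwise the phase *fails*.

**Lemma 9.** *A set output by a phase is optimal for $w$. A phase can fail only on an event that depends on $w$ alone and has probability at most $(8m^5\phi\delta)^K$.*

**Proof.** We show by induction that every closed set $C$ has $\mathrm{OPT}_C(w)\ge\bar z$. In case 1 this follows from (1). In case 2, let $R\in\mathcal R_C$. If $R$ avoids $M_C$, then $\nu(R,w)\ge w(M_C)\ge\bar z$. Otherwise $R\in\mathcal R_{C+e}$ for some $e\in M_C$, and the induction hypothesis applies. Taking $C=\emptyset$ proves the first claim.

There are at most $(2m)^{K-1}$ sets $C$ with $|C|<K$. Apply Theorem 5 and Lemma 8 to each nonempty family $\mathcal R_C$. Outside an event of probability at most $(2m)^{K-1}(4m^4\phi\delta)^K$, every $R_C$ is optimal in $\mathcal R_C$. Assume that this is so. Then $\bar z=z$ and $w(M_C)=\mathrm{OPT}_C(w)$.

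If the phase fails, there is a chain of sets $C_j=\{f_1,\dots,f_j\}$, for $j=0,\dots,K$, none of which is closed, with $f_j\in M_{C_{j-1}}$. The elements $f_j$ are distinct, and $f_j$ is active in $\mathrm{OPT}_{C_{j-1}}$. Put $y=\mathrm{OPT}_{C_K}(w)$. Since $C_K$ is not closed,

$$y\le\hat w(\bar M)+m\delta\le z+\eta.$$

Therefore $\mathrm{OPT}_{C_{j-1}}(w)\in[y-\eta,y]$ for all $j$.

For a fixed sequence $f_1,\dots,f_K$, the number $y$ depends only on the other weights. By Lemma 3 and a union bound, a sequence with these activity and interval conditions exists with probability at most

$$(m\phi\eta)^K=(2m^2\phi\delta)^K.$$

The two probability bounds add up to at most $(8m^5\phi\delta)^K$. □

**Proof of Theorem 7.** Start with the largest power of two $\delta\le1/m$, and halve $\delta$ after every failed phase. By Lemma 9, the output is always optimal.

A phase makes $O(m^{2K})$ calls to $\mathcal A$, with $W=O(m/\delta)$, and $O(m^{2K})$ exact operations. Its expected time, conditional on $w$ and on all earlier phases, is $\delta^{-s}\operatorname{poly}(|I|,\log(1/\delta))$.

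Let $\delta_0$ be the largest power of two not exceeding $1/(8m^5\phi)$. The phases with $\delta\ge\delta_0$ together take time $\phi^s\operatorname{poly}(|I|,\log\phi)$. For $i\ge1$, the phase with $\delta=2^{-i}\delta_0$ is reached with probability at most $2^{-K(i-1)}$. Its time bound exceeds the one for $\delta_0$ by a factor $2^{si}\operatorname{poly}(i)$. Since $K>s$, the resulting series converges. □

The converse follows as in the linear case [3].

**Theorem 10.** *A class with a polynomial follower can be solved in expected polynomial time on $\phi$-smooth weights if and only if it has a zero-error randomized algorithm with expected time $\operatorname{poly}(|I|,W)$ for weights in $\{1,\dots,W\}$. In particular, this holds for edge interdiction and for vertex interdiction on every class of graphs.*

**Proof.** One direction is Theorem 7. For the other, let $u$ be the integer weights. Choose powers of two $U$ and $\gamma$ with $W<U\le2W$ and $1/(4m)<\gamma\le1/(2m)$. Put $w=(u+\xi)/U$, where the entries of $\xi$ are independent and uniform in $[0,\gamma]$. These weights are $8mW$-smooth, and their digits can be generated on demand. For every $R$,

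$$\nu(R,u)\le U\nu(R,w)\le\nu(R,u)+\tfrac12 .$$

Hence a set that is optimal for $w$ is optimal for $u$. □

If $\mathcal M=2^E$, then $\nu(R,w)=w(E\setminus R)$. Theorem 10 therefore contains the characterization of Röglin and Teng [14] for minimizing a perturbed linear objective with nonnegative coefficients. Combined with [13], it also shows that edge interdiction on planar graphs cannot be solved in expected polynomial time unless NP = ZPP.

## 5. Graphs with bounded treewidth

Theorem 7 can be applied to the pseudo-polynomial algorithm of [19]. The preprint version of that paper remarks that the algorithm needs to store only undominated states. We show that, with this pruning, it can be run directly on the perturbed weights. This parallels the analysis by Beier and Vöcking [2] of the knapsack algorithm of Nemhauser and Ullmann [12]. Throughout this section, $G$ is simple and has treewidth at most a fixed constant $k$.

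### 5.1. The dynamic program

Compute a nice tree decomposition of width at most $k$ with $O(|V|)$ nodes, in which the root and the leaves have empty bags and every edge is introduced at exactly one node (see [7]). For a node $i$, let $T_i$ be its bag. Let $G_i$ consist of the vertices and edges introduced in its subtree.

A *partial removal set* $R$ is a set of edges of $G_i$ for edge interdiction, and a subset of $V(G_i)\setminus T_i$ for vertex interdiction. Its *state* is the pair $(c(R),a)$, where

$$a(S)=\nu(G_i-R-S)\qquad(S\subseteq T_i).$$

A state is *efficient* if no different state at the same node is at most as large in every coordinate. The algorithm stores the efficient states, each with a removal set and matchings that realize it.

The only state at a leaf is zero. At the other nodes, states are obtained as follows.

- **Introducing a vertex $v$.** Put $a'(S)=a(S\setminus\{v\})$.
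- **Introducing an edge $uv$.** Put $a'(S)=\max\{a(S),\,w(uv)+a(S\cup\{u,v\})\}$ if $u,v\notin S$, and $a'(S)=a(S)$ otherwise. For edge interdiction, we may instead keep $a$ and pay $c(uv)$.
- **Forgetting a vertex $v$.** Put $a'(S)=a(S)$. For vertex interdiction, we may instead put $a'(S)=a(S+v)$ and pay $c(v)$.
- **Joining two children.** Add the costs, and put $a'(S)=\max_{Y\subseteq T_i\setminus S}\{a_1(S\cup Y)+a_2(T_i\setminus Y)\}$.

In the last rule, $Y$ is the set of bag vertices made available to the second child.

All rules are monotone, so every efficient state arises from efficient states of the children. At each node we generate all states that arise in this way, and discard duplicates and dominated states by pairwise comparison. At the root we select a state of minimum value among those of cost at most $B$.

### 5.2. The number of efficient states

The coordinates of a state are maxima of linear forms, and they all depend on the same random weights. The bounds in [6,10,14] do not cover this situation, so we prove one that does.

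Let $\mathcal M_1,\dots,\mathcal M_d$ be families of subsets of $E$, each containing $\emptyset$. For $R\subseteq E$, define $a(R)\in\mathbb R^d$ by

$$a_h(R)=\max\{w(M)\mid M\in\mathcal M_h,\ M\cap R=\emptyset\}.$$

In a fixed finite sequence $R_1,R_2,\dots$ of subsets of $E$, call an index $\ell$ a *record* if no $\ell'<\ell$ has $a(R_{\ell'})\le a(R_\ell)$. For a random variable $N\geq0$, write $\|N\|_q=(\mathbb E[N^q])^{1/q}$.

**Theorem 11.** *Let $q\ge1$ be an integer and $\varepsilon=1/((2m)^q\phi)$. Let $Q$ be a number such that, almost surely, the vectors $a(R_\ell)$ can be covered by $Q$ axis-parallel cubes of side length $\varepsilon$. Then the number $N$ of records satisfies $\|N\|_q\le2Q$.*

**Proof.** The hypothesis passes to subsequences. We may therefore assume that no subsequence has a larger value of $\|N\|_q$.

Call a record $\ell$ *fragile* if some $\ell'<\ell$ has $a_h(R_{\ell'})\le a_h(R_\ell)+\varepsilon$ for all $h$. Each cube contains at most one record that is not fragile. For a fragile record $\ell$,

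$$g_\ell:=\min_{\ell'<\ell}\ \max_h\ \bigl(a_h(R_{\ell'})-a_h(R_\ell)\bigr)\in(0,\varepsilon].$$

Write $g_\ell=w(M)-a_h(R_\ell)$, where $M\in\mathcal M_h$ attains this min–max. Since $w(M)>a_h(R_\ell)$, there is an element $e\in M\cap R_\ell$. Charge $\ell$ to the first such element in a fixed order, and let $Z_e$ be the number of records charged to $e$.

A record charged to $e$ is also a record of the subsequence of sets containing $e$. Let $N_e$ be the number of records of that subsequence. Now fix all weights except $w(e)$. This fixes the records $\ell$ of the subsequence and their vectors $a(R_\ell)$.

For each of these records other than the first index of the whole sequence, $g_\ell$ is thus a fixed min–max expression. The index $\ell$ can be charged to $e$ only if $g_\ell\in(0,\varepsilon]$ and $e$ is active in $g_\ell$. By Lemma 3, the conditional expectation of $Z_e$ is at most $\phi\varepsilon N_e$.

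Since $Z_e^q\le N_e^{q-1}Z_e$, we get $\mathbb E[Z_e^q]\le\phi\varepsilon\,\mathbb E[N_e^q]$. By Minkowski's inequality and the choice of the sequence,

$$\|N\|_q\le Q+\sum_{e\in E}\|Z_e\|_q\le Q+m(\phi\varepsilon)^{1/q}\|N\|_q=Q+\tfrac12\|N\|_q .$$

As $N$ is bounded, the theorem follows. □

The vector $a$ in a state has up to $2^{k+1}$ coordinates, but far fewer degrees of freedom. To show this we use the Pfaffian representation of matchings [16], which is also standard for delta-matroids (see [18]). The dimension argument is an elementary case of the relation between valuations and transcendence degree in [5].

**Lemma 12.** *Let $H$ be a simple graph in which distinct edge sets have distinct weights, and let $T$ be a set of $t$ vertices. For $S\subseteq T$, let $M_S$ be the maximum weight matching of $H-S$. The vectors $\chi^{M_S}$ span a space of dimension at most $\binom{t+1}{2}+1$.*

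**Proof.** Let $U=V(H)\setminus T$. By adding an isolated vertex if necessary, assume that $|U|$ is even. Add one more isolated vertex $v_0$, outside $U$ and $T$, and order all vertices.

Take a variable $x_e$ for each edge. Define a skew-symmetric matrix $A$ as follows: for $u<v$, put $A_{uv}=1+x_{uv}$ if $uv$ is an edge, and $A_{uv}=1$ otherwise.

A skew-symmetric matrix of even order with ones above the diagonal has Pfaffian $1$. Hence, for a vertex set $Z$ of even size, the Pfaffian of $A[Z]$ is a sum of the monomials $\pm\prod_{e\in M}x_e$, one for each matching $M$ of $H[Z]$, perfect or not.

For $S\subseteq T$, let $Y_S$ be whichever of $T\setminus S$ and $(T\setminus S)+v_0$ has even size. The monomials of

$$P_S=\operatorname{Pf}A[U\cup Y_S]$$

then correspond to the matchings of $H-S$.

The polynomial $\operatorname{Pf}A[U]$ is nonzero. Let $A'$ be the Schur complement of $A[U]$ in $A$, a skew-symmetric matrix of order $t+1$. Then

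$$P_S=\pm\operatorname{Pf}A[U]\cdot\operatorname{Pf}A'[Y_S].$$

So all $P_S$ lie in a field generated over $\mathbb Q$ by $\binom{t+1}{2}+1$ elements. At most this many of them are algebraically independent.

Give the variable $x_e$ the degree $w(e)$. Then $P_S$ has a unique monomial of highest degree, with exponent vector $\chi^{M_S}$. Suppose that some collection of these vectors is linearly independent. Then distinct products of powers of the corresponding $P_S$ have distinct highest monomials, so no nontrivial linear combination of such products vanishes. These $P_S$ are therefore algebraically independent, which proves the lemma. □

**Theorem 13.** *Fix $k$, and put $r=\binom{k+2}{2}+1$. Consider edge or vertex interdiction on a simple graph of treewidth at most $k$, with arbitrary costs and $\phi$-smooth weights. The expected number of efficient states at each node is $O((m^2\phi)^r)$. The algorithm of Section 5.1 finds an optimal removal set in expected time $(m^3\phi)^{4r}\operatorname{poly}(|I|,\log\phi)$. Constant factors may depend on $k$, but the degree of the last polynomial does not.*

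**Proof.** Fix a node $i$. List its partial removal sets in order of nondecreasing cost, representing a vertex set by its incident edges. For $S\subseteq T_i$, let $\mathcal M_S$ be the family of matchings of $G_i-S$. The first index that realizes a given efficient state is a record. So the number $N_i$ of efficient states is at most the number of records.

Almost surely, distinct edge sets have distinct weights. Apply Lemma 12 to $G_i-R$ and $T_i$. It shows that $a(R)$ is the product of a 0/1 matrix of rank at most $r$ with the vector $w$. Thus $a(R)$ lies in a subspace spanned by at most $r$ vectors from $\{0,1\}^d$, where $d=2^{|T_i|}\le2^{k+1}$.

The number of such subspaces depends only on $k$, and $a(R)\in[0,m]^d$. Hence $O((m/\varepsilon)^r)$ cubes of side length $\varepsilon\le1$ cover all the vectors. Theorem 11, with $q=1$ and $q=2$, gives

$$\mathbb E[N_i]=O\bigl((m^2\phi)^r\bigr),\qquad \mathbb E[N_i^2]=O\bigl((m^3\phi)^{2r}\bigr).$$

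The number of operations at a node is at most quadratic in the number of states generated there. A node with one child $j$ generates at most $2N_j$ states. A join node with children $j$ and $j'$ generates $N_jN_{j'}$ states. These two factors are independent, because $G_j$ and $G_{j'}$ have no common edge. The expected number of operations per node is therefore $O((m^3\phi)^{4r})$. Summing over the nodes completes the proof. □

## 6. Conclusions

For both matching interdiction problems, and on every class of graphs, expected polynomial time under perturbed weights is equivalent to the existence of a zero-error algorithm that is pseudo-polynomial in the weights. The proof uses only that the leader acts by removing elements and that the follower's problem is tractable. For bounded treewidth, the undominated states of the dynamic program are already few in expectation, whereas perturbing the costs leaves the problems hard.

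We have not tried to optimize the powers of $m$. It would be interesting to know the correct dependence on $m$ in Corollary 6, and whether the quadratic exponent in the bound on the number of efficient states is necessary.

## References

[1] R. Beier, H. Röglin, B. Vöcking, The smoothed number of Pareto optimal solutions in bicriteria integer optimization, in: Proc. IPCO, 2007.

[2] R. Beier, B. Vöcking, Random knapsack in expected polynomial time, J. Comput. System Sci. 69 (2004) 306–329.

[3] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[4] K. Bérczi, A. Göke, L.M. Mendoza-Cadena, M. Mnich, Resolving infeasibility of linear systems: a parameterized approach, arXiv:2209.02017.

[5] R. Bieri, J.R.J. Groves, The geometry of the set of characters induced by valuations, J. Reine Angew. Math. 347 (1984) 168–195.

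[6] T. Brunsch, H. Röglin, Improved smoothed analysis of multiobjective optimization, J. ACM 62 (2015); arXiv:1111.1546.

[7] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, Parameterized Algorithms, Springer, 2015.

[8] M. Dinitz, A. Gupta, Packing interdiction and partial covering problems, in: Proc. IPCO, 2013.

[9] B. Loff, M. Skomra, Smoothed analysis of deterministic discounted and mean-payoff games, arXiv:2402.03975.

[10] A. Moitra, R. O'Donnell, Pareto optimal solutions for smoothed analysts, SIAM J. Comput. 41 (2012) 1266–1284.

[11] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[12] G.L. Nemhauser, Z. Ullmann, Discrete dynamic programming and capital allocation, Management Sci. 15 (1969) 494–505.

[13] F. Pan, A. Schild, Interdiction problems on planar graphs, arXiv:1305.1407.

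[14] H. Röglin, S.-H. Teng, Smoothed analysis of multiobjective optimization, in: Proc. FOCS, 2009.

[15] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[16] W.T. Tutte, The factorization of linear graphs, J. London Math. Soc. 22 (1947) 107–111.

[17] N. Vafa, V. Vaikuntanathan, Symmetric perceptrons, number partitioning and lattices, in: Proc. STOC, 2025.

[18] M. Wahlström, Representative set statements for delta-matroids and the Mader delta-matroid, arXiv:2306.03605.

[19] R. Zenklusen, Matching interdiction, Discrete Appl. Math. 158 (2010) 1676–1690; preprint version arXiv:0804.3583.
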